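\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\propel}{\textsc{Propel}}

\title{How Long Must an Imitation-Projected Program Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Programmatic reinforcement learning obtains short controllers by imitating a teacher, while its theory allows mixtures of arbitrarily many programs. We determine what is lost when the result has to be short. Suppose that a library of controllers can fit a teacher to mean squared error $v$ on every data set. Consider programs that call $m$ of these controllers and combine their outputs in any way, with memory and randomness allowed. For horizon $H$, action dimension $d\le H$ and every $m\ge100$, we prove that the best on-policy error of such a program is $\Theta(v(1+dH/m^2))$ in the worst case, with no logarithmic factors. Errors therefore compound quadratically in the horizon for programs of bounded length, however they are trained, and $\Theta(\sqrt{dH})$ calls are necessary and sufficient to remove the effect. The upper bound is attained by an interquartile mean with Gaussian noise whose scale rises at randomized times. Stochastic combinations and weighted averages of $m$ controllers have no bound proportional to $v$, for any $m$.
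\end{abstract}

\section{Introduction}

Programmatic reinforcement learning represents policies as short programs, so that they can be read and verified \cite{pirl,viper}. The \propel{} algorithm of Verma, Le, Yue and Chaudhuri \cite{propel} learns such policies by mirror descent. It improves the current program in a larger policy space, and then projects back by synthesizing a program that imitates the improved policy. The projection uses DAgger \cite{dagger}, so the imitation error is measured on states that the program itself visits.

The analysis of \propel{} needs a convex class of programs, and a footnote in \cite{propel} supplies one by passing to stochastic combinations. However, a combination of all the programs in a class is no longer short. On a fixed data set this does not matter, since some member of the combination does at least as well as the whole. In a closed loop it can matter a great deal. The actions of a short program reveal which controllers it contains, and the dynamics can carry it to states where exactly those controllers are wrong. We therefore ask: \emph{how many controllers must a program contain in order to imitate as well as the convexified class?}

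In this paper, we answer the question up to absolute constants in the setting of \cite{propel}, namely continuous actions and squared imitation loss. The answer rests on three ideas. First, a noisy trimmed mean behaves almost the same after some of its inputs are discarded, which limits what the dynamics can learn about those inputs. Second, the program must raise its noise when the controllers disagree, and it can do so at times that reveal little. Third, adversarial dynamics can concentrate the library's error on the controllers they suspect, and then identify those controllers increasingly fast. Our contributions are as follows.
\begin{itemize}[leftmargin=*]
\item We give a program that calls $m\ge100$ controllers and whose on-policy error exceeds the supervised error by a factor $O(1+dH/m^2)$. It needs no assumption on the dynamics, the size of the library or the range of the actions.
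\item We prove a matching lower bound for $d\le H$, valid for every way of combining $m$ controllers. The resulting excess cost is of order $v(H+dH^2/m^2)$. This interpolates between the quadratic horizon dependence associated with behavior cloning \cite{rb10} and the linear dependence associated with DAgger.
\item We show that the worst-case factor is infinite for stochastic combinations and weighted averages of any fixed number of controllers, and for arbitrary post-processing of one controller.
\end{itemize}

\section{Problem Statement}

An \emph{instance} consists of a Markov decision process with state space $\mathcal S$, action space $\R^d$ and horizon $H$, a teacher $h:\mathcal S\to\R^d$, and a finite library $\Pi$ of controllers $\pi:\mathcal S\to\R^d$. All maps are measurable, and $|\cdot|$ is the Euclidean norm. In \propel{}, $h$ is the policy produced by the update step, and $\Pi$ is the set of programs available to the synthesizer. The \emph{on-policy error} of a policy is
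\[
\Err=\frac1H\,\E\sum_{t=1}^H|a_t-h(s_t)|^2,
\]
where the states $s_t$ and actions $a_t$ are generated by running that policy.

\textbf{Supervised Error.} For $v>0$, call an instance \emph{$v$-fit} if for every finitely supported distribution $\nu$ on states, some $\pi\in\Pi$ has $\E_{s\sim\nu}|\pi(s)-h(s)|^2\le v$. In other words, an exact synthesizer reaches error $v$ on any set of demonstrations. This holds if and only if some distribution $\rho$ on $\Pi$ satisfies
\begin{equation}\label{eq:fit}
\E_{\pi\sim\rho}|\pi(s)-h(s)|^2\le v\qquad\text{for every }s\in\mathcal S.
\end{equation}
Indeed, the minimax theorem gives such a $\rho$ for each finite set of states, and compactness of the simplex gives one for all states. The converse is immediate. The stochastic combination that draws a fresh $\pi\sim\rho$ at each step thus has $\Err\le v$. It may use the entire library.

\textbf{Programs.} An \emph{$m$-call program} consists of controllers $\pi_1,\dots,\pi_m\in\Pi$ and a rule for combining them. At step $t$ the rule receives the \emph{votes} $x_{i,t}=\pi_i(s_t)$ and outputs $a_t$. It may use the time, all earlier votes, private randomness and unlimited computation. Both the controllers and the rule may be chosen with full knowledge of the instance.

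The one restriction is that the program reads the state only through its calls. Some restriction of this kind is needed, since otherwise the rule could compute $h$. The model covers a language such as that of \cite{propel} when its state-reading primitives, including those in branch conditions, are counted as library members. A program of length $m$ in such a language makes at most $m$ calls.

\textbf{The Price of a Short Program.} We study the ratio
\[
R(m,H,d)=\sup_{v>0}\ \sup_{v\text{-fit instances}}\ \inf_{m\text{-call programs}}\ \frac{\Err}{v}.
\]
It measures a limit of representation. A lower bound on it applies to every learning algorithm, with any amount of data and interaction.

\section{Projection Algorithm}

Algorithm \ref{alg:main} converts a distribution $\rho$ satisfying \eqref{eq:fit} into an $m$-call program. We take $m=20\ell$ for an integer $\ell\ge5$. Rounding any $m\ge100$ down to this form changes only constants. For a sequence $y=(y_u)$ in $\R^d$, write $\|y\|_t^2=\sum_{u\le t}|y_u|^2$.

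\textbf{Combining the Votes.} Let $T_t$ be the coordinatewise \emph{interquartile mean} of the votes. In each coordinate, it discards the $5\ell$ smallest and $5\ell$ largest values and averages the rest.

\textbf{Measuring Disagreement.} We use one statistic for the current step and one for the history:
\begin{align*}
D_t&=\min_i\ \bigl(\text{the $17\ell$-th smallest of }|x_{j,t}-x_{i,t}|,\ j=1,\dots,m\bigr),\\
\Delta_t&=\min_i\ \bigl(\text{the $18\ell$-th smallest of }\|x_j-x_i\|_t,\ j=1,\dots,m\bigr).
\end{align*}
They can be maintained with $O(m^2)$ registers, and neither refers to the teacher.

\begin{algorithm}[t]
\caption{Interquartile mean with escalating noise}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\rho$, $v$, $H$ and $m=20\ell$. Let $r_k=\beta^k\sqrt{Hv}$, where $\beta$ is a large absolute constant.
\STATE Draw $\pi_1,\dots,\pi_m$ independently from $\rho$.
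\STATE Set the level $k\leftarrow0$ and the accumulator $Z\leftarrow0$. Draw $U$ uniformly from $[1,2]$.
\FOR{$t=1,\dots,H$}
\STATE Read the votes and set $Z\leftarrow Z+D_t^2/r_k^2$.
\IF{$Z>U$}
\STATE \emph{Switch:} replace $k$ by the least $k'>k$ such that $r_{k'}\ge\Delta_t$.
\STATE Set $Z\leftarrow0$ and draw a fresh $U$.
\ENDIF
\STATE Play $a_t=T_t+(r_k/\ell)\,\zeta_t$, with a fresh $\zeta_t\sim N(0,I_d)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\textbf{Escalation.} The noise hides the identity of the controllers while their disagreement is small. When disagreement accumulates, the noise has to grow. A switch is itself visible to the dynamics, and its timing could convey $\log H$ bits. For this reason the two statistics have different roles: $D_t$ decides when to switch, and $\Delta_t$ decides how far. With this choice, the likelihood-ratio costs of the switches telescope, and their product does not depend on $H$.

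\section{Theoretical Analysis}

We give the upper bound in Section \ref{sec:upper}, the lower bound and its consequences in Section \ref{sec:lower}, and the failure of simpler programs in Section \ref{sec:simple}. Throughout, $c$ and $C$ denote positive absolute constants.

\subsection{On-Policy Error of Algorithm \ref{alg:main}}\label{sec:upper}

\begin{thm}[Upper bound]\label{thm:upper}
For all $m\ge100$, $H\ge1$ and $d\ge1$, and every $v$-fit instance, Algorithm \ref{alg:main} satisfies
\[
\Err\le Cv\Bigl(1+\frac{dH}{m^2}\Bigr),
\]
where the expectation includes the draw of the controllers. In particular, some fixed $m$-call program satisfies the same bound.
\end{thm}

The proof is in Appendix \ref{app:upper}. Both the error of $T_t$ and the noise are controlled by the 90th percentile of the controllers' cumulative errors. To bound this percentile, we compare the run with a reference run that never consults $\ell$ of the worst controllers. In the reference run those controllers are independent of the trajectory, so they are unlikely to be bad.

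If actions must lie in a closed convex set containing the teacher's actions, one can project $a_t$ onto it. The projection can be absorbed into the dynamics and does not increase the error.

\subsection{A Matching Lower Bound}\label{sec:lower}

\begin{thm}[Lower bound]\label{thm:lower}
For all $m\ge1$, $1\le d\le H$ and $0<v\le1$, there is a $v$-fit instance, with teacher and controllers taking values in the unit ball, in which every $m$-call program has
\[
\Err\ge c\min\Bigl\{1,\ v\Bigl(1+\frac{dH}{m^2}\Bigr)\Bigr\}.
\]
\end{thm}

The proof is in Appendix \ref{app:lower}. Each controller reports the teacher's action plus its own Gaussian error. An accurate program must correlate with the errors of the controllers it calls. The state records these correlations, makes the suspects less accurate, and eventually makes them useless.

\begin{cor}[Price of a short program]\label{cor:ratio}
For $m\ge100$ and $d\le H$, we have $R(m,H,d)=\Theta(1+dH/m^2)$. For arbitrary $d$, a bounded ratio requires $m=\Omega(\min\{\sqrt{dH},H\})$, and this order suffices.
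\end{cor}
\begin{proof}
For $d\le H$, combine the two theorems, taking $v$ small in the second. For $d>H$, use the lower-bound instance on the first $H$ coordinates. In the other direction, $H$ calls give $\Err\le v$ by using an independent draw from $\rho$ at each step.
\end{proof}

Let $J$ denote expected total cost, and let $Q^h_t$ and $V^h_t$ be the teacher's value functions.

\begin{cor}[Compounding of errors]\label{cor:cost}
Let $m\ge100$. If a $v$-fit instance satisfies $Q_t^h(s,a)-V_t^h(s)\le\kappa|a-h(s)|^2$ for all $t,s,a$, then some $m$-call program has $J-J(h)\le C\kappa v(H+dH^2/m^2)$. For $d\le H$ and $v\le1$, there is such an instance with $\kappa=1$ in which a stochastic combination has $J-J(h)\le Hv$, while every $m$-call program has
\[
J-J(h)\ge c\min\{H,\ v(H+dH^2/m^2)\}.
\]
\end{cor}
\begin{proof}
The performance difference identity \cite{kl02} states that $J-J(h)=\E\sum_t(Q_t^h(s_t,a_t)-V^h_t(s_t))$. This is at most $\kappa H\Err$, so Theorem \ref{thm:upper} gives the first claim. For the second, give the instance of Theorem \ref{thm:lower} the cost $|a-h(s)|^2$. Then $V^h_t=0$ and $J=H\Err$.
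\end{proof}

In this last instance the teacher is optimal and recovers immediately from any mistake. The quadratic dependence on $H$ is due entirely to the length of the program.

\subsection{Why Convex Combinations Do Not Suffice}\label{sec:simple}

A natural way to shorten a convex combination is to keep only $m$ of its terms. Given probability weights on $m$ controllers, the \emph{stochastic combination} follows an independent draw at each step, and the \emph{weighted average} plays the weighted mean of the votes.

\begin{prop}[Truncated combinations]\label{prop:convex}
For all $m,d\ge1$, $H\ge2$ and $K>0$, there is a $1$-fit instance in which every stochastic combination and every weighted average of at most $m$ controllers has $\Err>K$.
\end{prop}

\begin{prop}[One call]\label{prop:one}
$R(1,H,d)=\infty$ for all $H\ge2$ and $d\ge1$.
\end{prop}

Both are proved in Appendix \ref{app:simple}. Their teachers and controllers are bounded, so the instances can be rescaled into the unit ball. Proposition \ref{prop:one} shows that Theorem \ref{thm:upper} needs some lower limit on $m$.

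\section{Related Work}

\textbf{Mixtures in Imitation and Reinforcement Learning.} Forward training \cite{rb10} avoids compounding by storing one policy per step, and so uses $H$ calls. Conservative policy iteration \cite{kl02} stores a growing mixture, and Scherrer \cite{scherrer} compares policy iteration schemes by the number of policies they store. The closest result we know is due to Li and Zhang \cite{lz22}. For finite action sets, they show that an online imitation learner restricted to single members of its class can suffer linear regret, and they recover sublinear regret with per-step mixtures. Their later work evaluates small ensembles empirically \cite{lz24}. For continuous actions, we improve the $H$ calls of forward training to $O(\sqrt{dH})$, prove that this is optimal, and give the error for smaller $m$.

\textbf{Horizon Dependence.} Foster et al.\ \cite{foster} show that behavior cloning can avoid the quadratic dependence in realizable settings. Simchowitz et al.\ \cite{simchowitz} prove lower bounds for offline imitation with continuous actions. Viano et al.\ \cite{viano} study how interaction changes what a learner must represent. These works concern learning from demonstrations. Our lower bound holds even when the teacher and the dynamics are known.

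\textbf{Adaptive Data Analysis.} Our proofs treat the controllers as a sample and the states as adaptively chosen queries \cite{dfhprr}. In that literature, about $\sqrt H$ samples answer $H$ bounded queries \cite{bnsssu,su}, and Feldman and Steinke \cite{fs17,fs18} obtain errors that scale with the spread of each query. These results suggest the square-root end of our curve. To our knowledge, they do not give an expected squared error proportional to $v$ for unbounded queries, and do not cover $m\ll\sqrt H$.

Several ingredients of the upper bound have precedents. Comparison with a run on a subsample follows Blanc \cite{blanc}, and noisy trimmed means are used for privacy by Bun and Steinke \cite{bs19}. Random thresholds appear in the sparse vector technique \cite{dr}, and nearest-neighbor radii in robust estimation \cite{hs}. The new step is the switching rule and its telescoping analysis. It yields a tail bound at every scale with a constant number of controllers.

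\textbf{Fingerprinting.} The lower bound follows the plan of interactive fingerprinting \cite{laarhoven,hu,su}, in which users are scored and then disconnected. The correlation identity we use underlies the van Trees inequality \cite{gl} and the score attack \cite{cwz}. In \cite{su}, keeping the fraction of false accusations below $\delta$ costs a factor $\log(1/\delta)$ in the number of rounds. We avoid the corresponding factor by letting each controller's variance depend on its score.

\section{Conclusion and Future Work}

We have determined the worst-case price of replacing the convexified class in imitation projection by a program with $m$ library calls. It is a factor $\Theta(1+dH/m^2)$, and truncating a convex combination does not attain it.

The upper-bound constant is very large, and we make no claim of practical performance. We leave open whether the ratio is finite for every $H$ when $2\le m<100$. Algorithm \ref{alg:main} takes $\rho$ and $v$ as inputs, so it does not address the cost of learning them. Finally, the lower bound uses adversarial dynamics with a high-dimensional state. It would be useful to know which conditions on the dynamics allow shorter programs.

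\appendix
\section{Proofs}

\subsection{The Upper Bound: Proof of Theorem \ref{thm:upper}}\label{app:upper}

Take $\beta=e^{80}$, a value we have not optimized. Let $k_t$ be the level at which $a_t$ is played, and put $\sigma_t=r_{k_t}/\ell$ and $h_t=h(s_t)$. Define
\[
W=\text{the $18\ell$-th smallest of }\|x_i-h\|_H,\quad i=1,\dots,m.
\]
The main task is to prove that $\E W^2\le Cr_0^2=CHv$.

A \emph{thinning} is a vector $w\in\{0,1,2\}^m$ with exactly $\ell$ zeros and $\ell$ twos. There are at most $3^m$ thinnings. Let $T_t^w$ be the interquartile mean of the $m$ votes obtained by listing $x_{i,t}$ with multiplicity $w_i$. Given $\ell$ disjoint pairs of indices, a \emph{random thinning} gives the two members of each pair the values $0$ and $2$, in independent uniformly random orders.

\begin{lem}[One step]\label{lem:step}
Fix the votes at one step, and omit the index $t$. Let $y\in\R^d$.
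\begin{enumerate}[label=(\alph*)]
\item If $G$ is a set of $18\ell$ indices, then $D^2\le\frac4\ell\sum_{i\in G}|x_i-y|^2$.
\item If $G$ is a set of $17\ell$ indices, then $|T-y|^2\le\frac1\ell\sum_{i\in G}|x_i-y|^2$.
\item For any choice of pairs, a random thinning satisfies $\E_w|T^w-T|^2\le D^2/\ell$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Put $\mu^2=\frac1\ell\sum_{i\in G}|x_i-y|^2$. At most $\ell$ members of $G$ are farther than $\mu$ from $y$. Thus $17\ell$ votes are within $2\mu$ of each other.

(b) For each coordinate $p$, put $\mu_p^2=\frac1\ell\sum_{i\in G}(x_i[p]-y[p])^2$ and $I_p=[y[p]-\mu_p,\,y[p]+\mu_p]$. At most $\ell$ members of $G$, and hence at most $4\ell$ votes in all, have their $p$-th coordinate outside $I_p$. The middle half of the values therefore lies in $I_p$. So $(T[p]-y[p])^2\le\mu_p^2$, and we sum over $p$.

(c) Let $y$ and $G$ be the center and the $17\ell$ neighbors in the definition of $D$. Define $\mu_p$ and $I_p$ as in (b), so that $\sum_p\mu_p^2\le17D^2$. A thinning replaces $\ell$ votes. At most $5\ell$ thinned values lie outside $I_p$, so their middle half also lies in $I_p$.

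Let $F$ and $F^w$ be the empirical distribution functions of coordinate $p$ before and after thinning. The two middle halves have distribution functions $\Phi\circ F$ and $\Phi\circ F^w$, where $\Phi(z)=\min\{1,\max\{0,2z-\frac12\}\}$. Hence
\[
|T^w[p]-T[p]|\le2\int_{I_p}|F^w(z)-F(z)|\,dz.
\]
For each $z$, the difference $F^w(z)-F(z)$ is a sum of $\ell$ independent centered terms, each at most $1/m$ in absolute value. By Cauchy--Schwarz, $\E_w(T^w[p]-T[p])^2\le4(2\mu_p)^2\ell/m^2$. The sum over $p$ is at most $272\ell D^2/m^2\le D^2/\ell$.
\end{proof}

\begin{lem}[One run]\label{lem:run}
Every run of Algorithm \ref{alg:main} satisfies
\[
\sum_t|T_t-h_t|^2\le17W^2,\qquad r_{k_H}\le\max\{r_0,18\beta W\},\qquad \sum_t\frac{D_t^2}{r_{k_t}^2}\le3(k_H+1).
\]
\end{lem}
\begin{proof}
For the first claim, apply Lemma \ref{lem:step}(b) with $y=h_t$ and a fixed set of $17\ell$ indices satisfying $\|x_i-h\|_H\le W$.

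The definitions give $D_t\le\Delta_t\le2W$. Apply Lemma \ref{lem:step}(a) at each step $u\le t$, using the center and neighbors that define $\Delta_t$. This gives $\sum_{u\le t}D_u^2\le72\Delta_t^2$. A switch from level $k$ at step $t$ requires $\sum_{u\le t}D_u^2>r_k^2$, so $r_k<9\Delta_t$. The new radius is at most $\beta\max\{r_k,\Delta_t\}\le18\beta W$, which proves the second claim.

For the third, consider the steps played at a given level $k$. The step that switches into this level, if there is one, contributes at most $1$, because $D_t\le\Delta_t\le r_k$. The other steps contribute at most $U\le2$ in total.
\end{proof}

Let $\PP$ be the law of the \emph{record} $\bigl(\pi_1,\dots,\pi_m;(s_t,k_t,a_t)_{t\le H}\bigr)$. For a thinning $w$, define
\[
\Gamma^w=\sum_t|T_t^w-T_t|^2/\sigma_t^2 .
\]

\begin{lem}[Change of measure]\label{lem:change}
Fix a thinning $w$, an integer $L\ge0$, and $\gamma,z>0$. Let $B$ be the event that $k_H\le L$, that $\Gamma^w\le\gamma$, and that $\|x_i-h\|_H>zr_0$ for all $i$ with $w_i=0$. Then
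\[
\PP(B)\le2(16m^2\beta^2)^L\,e^{\gamma/2}z^{-\ell}.
\]
\end{lem}
\begin{proof}
Let $S=\{i:w_i>0\}$, so that $|S|=19\ell$. An \emph{epoch} begins at the start of the run or just after a switch step. It ends with the next switch step, or at the horizon if there is none.

\emph{The reference run.} Define a second law $\QQ$ on records. The controllers are drawn as before, and the dynamics are the same. The action is $T_t^w+\sigma_t\zeta_t$. At the start of an epoch at level $k$, the reference run decides with probability $1/2$ never to switch again. Otherwise, it draws an increment $g\ge1$ with probability $2^{-g}$, a uniform pair $(i,j)\in S^2$, and a uniform $U'\in[0,1]$. It switches to level $k+g$ at the first step at which the sum, over the epoch so far, of
\[
|x_{i,t}-x_{j,t}|^2/(4r_{k+g}^2)
\]
exceeds $U'$.

This run consults only the controllers in $S$. Given its trajectory, the other $\ell$ controllers are independent draws from $\rho$. By \eqref{eq:fit}, each has conditional mean of $\|x_i-h\|_H^2$ at most $r_0^2$. Markov's inequality gives
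\begin{equation}\label{eq:QB}
\QQ(B)\le z^{-2\ell}.
\end{equation}

\emph{Comparing the levels.} Under either law, the density of a record is a product of factors for the controllers, the transitions, the levels and the actions. The first two kinds agree under $\PP$ and $\QQ$. The hidden variables of a switching rule affect the rest of the record only through the levels. The product of the level factors is therefore the probability that the rule produces $k_1,\dots,k_H$ when the recorded votes are given to it as a fixed input. This probability factors over epochs.

Consider a record whose level factor under $\PP$ is positive, and an epoch that ends at step $t$ with a switch from $k$ to $k+g$. Under $\PP$, the threshold $U$ must fall in an interval of length $D_t^2/r_k^2$. The factor of this epoch is thus at most $D_t^2/r_k^2$.

For the factor under $\QQ$, let $G$ be the $18\ell$ neighbors in the definition of $\Delta_t$. Then $|G\cap S|\ge17\ell$. Fix $i\in G\cap S$. By the definition of $D_t$, some $j\in G\cap S$ has $|x_{i,t}-x_{j,t}|\ge D_t$. Also,
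\[
\|x_i-x_j\|_t\le2\Delta_t\le2r_{k+g}.
\]
If the reference run selects this $g$ and this pair, its sum through step $t$ is at most $1$. It then switches exactly at $t$ with probability at least $D_t^2/(4r_{k+g}^2)$. The factor under $\QQ$ is therefore at least $2^{-g-1}m^{-2}D_t^2/(4r_{k+g}^2)$, and the ratio of the two factors is at most
\[
8m^2\,2^g\beta^{2g}\le(16m^2\beta^2)^g.
\]
For a final epoch without a switch, the ratio is at most $2$. On $B$ the increments sum to at most $L$, so the ratio of all the level factors is at most $2(16m^2\beta^2)^L$.

\emph{Comparing the actions.} Put $\delta_t=(T_t-T_t^w)/\sigma_t$ and $\zeta_t=(a_t-T^w_t)/\sigma_t$. The ratio of the action factors is
\[
\Lambda=\exp\sum_t\bigl(\inner{\zeta_t,\delta_t}-|\delta_t|^2/2\bigr).
\]
Under $\QQ$, the vector $\delta_t$ is determined before the standard Gaussian $\zeta_t$ is drawn. Hence $\E_\QQ[\Lambda^2e^{-\Gamma^w}]=1$. By Cauchy--Schwarz and \eqref{eq:QB}, $\E_\QQ[\Lambda\mathbf 1_B]\le e^{\gamma/2}z^{-\ell}$. Multiplying by the bound on the level factors proves the lemma.
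\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
For $n\ge14$, let $A_n=\{\beta^nr_0<W\le\beta^{n+1}r_0\}$, and consider a record in $A_n$. Since $\beta>18$, Lemma \ref{lem:run} gives $k_H\le n+2$.

Pair up the $2\ell$ indices with the largest values of $\|x_i-h\|_H$. All these values exceed $\beta^nr_0$. Keeping the record fixed, draw a random thinning from these pairs. Lemmas \ref{lem:step}(c) and \ref{lem:run} give
\[
\E_w\Gamma^w\le\ell\sum_tD_t^2/r_{k_t}^2\le3\ell(n+3).
\]
For some thinning, the record therefore belongs to the event of Lemma \ref{lem:change} with $L=n+2$, $\gamma=3\ell(n+3)$ and $z=\beta^n$. A union bound over thinnings yields
\[
\PP(A_n)\le2\cdot3^m(16m^2\beta^2)^{n+2}\,e^{3\ell(n+3)/2}\,\beta^{-n\ell}.
\]
For $\ell\ge5$ we have $2\cdot3^m\le e^{23\ell}$ and $16m^2\le e^{3\ell}$. For $n\ge14$ we also have $4.5n+33.5\le7n$ and $4n+6\le0.9n\ell$. Thus
\[
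\beta^{2n+2}\,\PP(A_n)\le e^{(4.5n+33.5)\ell}\beta^{4n+6-n\ell}\le e^{7n\ell}\beta^{-n\ell/10}=e^{-n\ell}.
\]
Summing over $n$ gives $\E W^2\le(\beta^{28}+1)r_0^2$. Finally, the noise is conditionally centered, so Lemma \ref{lem:run} gives
\[
H\Err=\E\sum_t\bigl(|T_t-h_t|^2+d\sigma_t^2\bigr)\le17\,\E W^2+\frac{dH}{\ell^2}\bigl(r_0^2+324\beta^2\,\E W^2\bigr).
\]
Substituting $r_0^2=Hv$ and $\ell=m/20$ completes the proof.
\end{proof}

\subsection{The Lower Bound: Proof of Theorem \ref{thm:lower}}\label{app:lower}

We first force a constant error, and then rescale.

\begin{lem}\label{lem:core}
Let $d\le H$, $b=200m^2/(dH)$ and $v_*=9000b$. There is a $v_*$-fit instance, with teacher and controllers in the unit ball, in which every $m$-call program has $\Err\ge1/60$.
\end{lem}
\begin{proof}
We define a preliminary instance, and at the end modify it on a set of states that is rarely reached. For $y\in\R^d$, let $\bar y$ be the projection of $y$ onto the unit ball. Put $\theta=(2H)^{-1/2}$.

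\emph{The instance.} There are $N$ controllers, where $N$ will be taken large. Controller $j$ has a score $g_j$, initially $1$, and is \emph{active} while $g_j>-1$. Put
\[
u_j=\max\{g_j,\theta^2\},\qquad \tau_j=\sqrt{b/(du_j)}.
\]
At each step, draw the teacher's action $h$ afresh from the density
\[
f(h)\propto\prod_{p=1}^d\bigl(1-d\,h[p]^2\bigr)^2\quad\text{on }[-d^{-1/2},d^{-1/2}]^d,
\]
and draw independent $\xi_1,\dots,\xi_N\sim N(0,I_d)$. Then $|h|\le1$. The density $\frac{15}{16}(1-z^2)^2$ on $[-1,1]$ has Fisher information $10$, so $\E|\nabla\log f(h)|^2=10d^2$.

The state consists of the time, the scores, $h$ and all the $\xi_j$. An active controller votes $\bar y_j$, where $y_j=h+\tau_j\xi_j$. An inactive controller votes $0$. After action $a$, each active score is updated by
\begin{equation}\label{eq:score}
g_j\leftarrow g_j-\theta\sqrt{u_j}\,\inner{\bar a,\xi_j}+2\theta^2.
\end{equation}
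Inactive scores do not change.

Fix an $m$-call program. Let $\varepsilon_t=\E|\bar a_t-h_t|^2$ in this instance, and let $\varepsilon=\frac1H\sum_t\varepsilon_t$.

\emph{An accurate program pushes down the scores of its controllers.} Condition on everything before step $t$ and on the program's random choices. Let $M$ be the set of active controllers that the program calls. Then $\bar a_t$ is a bounded function of $y=(y_j)_{j\in M}$. Let $f(h,y)$ be the joint density of $h$ and $y$, which vanishes when $h$ is on the boundary of the cube. Integration by parts in $h$ gives
\[
d=\iint\inner{\bar a_t(y)-h,\nabla_hf(h,y)}\,dh\,dy
=\E\Bigl\langle\bar a_t-h,\ \nabla\log f(h)+\sum_{j\in M}\xi_j/\tau_j\Bigr\rangle .
\]
This also holds when $M$ is empty. We have $\E\inner{h,\xi_j}=0$ and $\theta\sqrt{u_j}=\theta\sqrt{b/d}\,/\tau_j$. Removing the conditioning and applying Cauchy--Schwarz, we obtain
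\[
\E\sum_{j\in M}\theta\sqrt{u_j}\inner{\bar a_t,\xi_j}\ge\theta\sqrt{bd}\,\bigl(1-\sqrt{10\varepsilon_t}\bigr).
\]
Let $X$ be the sum of the left-hand side over $t$. Since $H\theta\sqrt{bd}=10m$, concavity of the square root gives
\begin{equation}\label{eq:push}
X\ge10m\bigl(1-\sqrt{10\varepsilon}\bigr).
\end{equation}

\emph{Scores cannot fall far.} An update from $g_j\ge\theta^2$ leaves the score at least $g_j-\theta\sqrt{g_j}|\xi_j|\ge-\theta^2|\xi_j|^2/4$. An update from $-1<g_j<\theta^2$ leaves it at least $-1-\theta^2|\xi_j|$. The final score is therefore at least $-1-\theta^2(1+\max_t|\xi_{j,t}|^2)$. Since $\E e^{|\xi_j|^2/4}=2^{d/2}$ and $d\le H$, Jensen's inequality gives
\[
\E\max_t|\xi_{j,t}|^2\le4\ln(H2^{d/2})\le3H.
\]
So each final score has mean at least $-3$. Each score starts at $1$, and the terms $2\theta^2$ in \eqref{eq:score} add at most $1$. Hence $X\le5m$, and \eqref{eq:push} implies
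\begin{equation}\label{eq:ideal}
\varepsilon\ge1/40.
\end{equation}

\emph{The other controllers stay accurate.} Define the decreasing function
\[
V(g)=\int_0^He^{-\lambda g}\,d\lambda,
\]
and note that $V(1)\le1$. We claim that $V(g_j)$ is a supermartingale for each controller $j$ that the program does not call. For such $j$, the vector $\xi_j$ is independent of the past and of $\bar a_t$, and $|\bar a_t|\le1$. An update from $g$ to $g'$ thus satisfies, conditionally on the past,
\[
\E e^{-\lambda g'}\le\exp\bigl(-\lambda g-2\theta^2\lambda+\lambda^2\theta^2\max\{g,\theta^2\}/2\bigr).
\]
On the range of integration, $\theta^2\lambda\le1/2$. If $g\le\theta^2$, the right-hand side is at most $e^{-\lambda g}$. If $g>\theta^2$, substitute $\mu=\lambda-\theta^2\lambda^2/2$, which maps $[0,H]$ increasingly into itself. Since $e^{-2\theta^2\lambda}\le1-\theta^2\lambda=d\mu/d\lambda$, we get
\[
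\E V(g')\le\int_0^He^{-\mu(\lambda)g}e^{-2\theta^2\lambda}\,d\lambda\le V(g).
\]
This proves the claim.

Given the past and $h$, the expected squared error of controller $j$ is at most $3bV(g_j)$. Indeed, if $j$ is active, this error is at most $b/u_j$, and
\[
V(g_j)\ge V(u_j)\ge(1-e^{-1/2})/u_j\ge1/(3u_j).
\]
If $j$ is inactive, the error is at most $1$, while $V(g_j)\ge e^H-1\ge H^2/2$ and $bH^2\ge200$.

\emph{Enforcing the fit.} Call a state \emph{illegal} if the average squared error of the $N$ controllers exceeds $v_*$. The sum $\frac1N\sum_jV(g_j)$ over the uncalled controllers is a nonnegative supermartingale that starts at or below $1$. By the maximal inequality, it stays at most $1000$ throughout, except with probability $1/1000$. While it does so, the uncalled controllers' contribution to the average error has conditional mean at most $3000b=v_*/3$.

Given the past and $h$, the squared errors are independent and lie in $[0,4]$. By Chebyshev's inequality, this contribution exceeds its conditional mean by $v_*/3$ at some step with probability at most $36H/(Nv_*^2)$. The called controllers contribute at most $4m/N$. Choose $N$, depending only on $m,H,d$, so that $36H/(Nv_*^2)\le1/1000$ and $4m/N\le v_*/3$. An illegal state is then reached with probability at most $1/500$.

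Now redefine every controller to vote $h$ at illegal states. The resulting instance satisfies \eqref{eq:fit} with $v_*$ and the uniform $\rho$. Runs in the two instances can be coupled until the first illegal state. Since $|\bar a-h|^2\le\min\{4,|a-h|^2\}$, inequality \eqref{eq:ideal} gives $\Err\ge1/40-4/500\ge1/60$ in the modified instance.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Scale all actions in Lemma \ref{lem:core} by $\min\{1,\sqrt{v/v_*}\}$. This gives a $v$-fit instance in the unit ball in which every $m$-call program has $\Err\ge\frac1{60}\min\{1,v/v_*\}$. Here $v/v_*$ is an absolute constant times $vdH/m^2$.

For a second instance, let the library consist of the zero controller. Let the teacher's action be $\pm\sqrt v$ times a fixed unit vector, with a fresh uniform sign at each step. This instance is $v$-fit, and every program has $\Err\ge v$. The larger of the two lower bounds has the required order.
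\end{proof}

\subsection{Simpler Programs: Proofs of Propositions \ref{prop:convex} and \ref{prop:one}}\label{app:simple}

Both constructions use only the first coordinate of the action and the first two steps. At later steps, the teacher and all controllers output $0$. In both, the uniform distribution on the $N$ controllers satisfies \eqref{eq:fit} with $v=1$.

\begin{proof}[Proof of Proposition \ref{prop:convex}]
Let $h=0$. The initial state is a uniformly random permutation $\omega$ of $\{1,\dots,N\}$, and controller $j$ votes $x_j=(2m)^{-\omega(j)}$. The intervals $[x_j/m,x_j]$ are disjoint. If $a_1$ lies in the interval of $j$, then $j$ votes $\sqrt N$ at step 2. All other votes at step 2 are $0$.

Fix weights on at most $m$ controllers, and let $j$ have weight at least $1/m$. The stochastic combination selects $j$ at both steps with probability at least $1/m^2$, and then incurs squared error $N$. For the weighted average, $j$ has the largest first vote in the support with probability at least $1/m$. In that case $a_1\in[x_j/m,x_j]$ and $a_2\ge\sqrt N/m$. For either rule, $H\Err\ge N/m^3$. Take $N>HKm^3$.
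\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:one}]
Fix $K>0$. Choose integers $B\ge\sqrt{8HK}$ and $n>9HK/2$, and put $N=9B^2n^3$. The initial state assigns the labels $1,\dots,n$ to $n$ distinct controllers chosen uniformly at random, and the label $0$ to the rest. The teacher's actions $h_1,h_2$ are independent and uniform on $[0,8\sqrt N]$.

At step 1, a controller with label $j$ votes $h_1+3Bj$. If $|a_1-h_1-3Bj|\le B$ for some $j\in\{1,\dots,n\}$, which is then unique, the controller with label $j$ votes $h_2+\sqrt N$ at step 2. All other controllers vote $h_2$.

Suppose that a one-call program has $\Err\le K$. Let $x_1,x_2$ be the votes it sees, and let $G$ be the event that $|a_t-x_t|\le B$ for $t=1,2$. Its controller has label $0$ with probability at least $1/2$, and in that case $x_t=h_t$. Markov's inequality gives $\Pr(G\mid\text{label }0)\ge1-2HK/B^2\ge3/4$.

Given any other label, each vote is a fresh uniform variable shifted by at most $\sqrt N$. Such a shift changes its law by at most $1/8$ in total variation. Hence $\Pr(G\mid\text{label }j)\ge1/2$ for each $j\ge1$. Given such a label, on $G$ we have $x_2=h_2+\sqrt N$, and so $|a_2-h_2|\ge\sqrt N-B\ge\frac23\sqrt N$. Therefore
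\[
H\Err\ge\frac nN\cdot\frac12\cdot\frac{4N}9=\frac{2n}9>HK,
\]
a contradiction. Since $K$ was arbitrary, $R(1,H,d)=\infty$.
\end{proof}

\end{document}
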